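# BREGMAN–GROMOV–WASSERSTEIN CLUSTERING WITHOUT A FLOOR: UNIFORM FINITE LENGTH AND CONVERGENCE UNDER CLUSTER EXTINCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bregman–Gromov–Wasserstein (BGW) clustering alternates entropic mirror steps on a transport π with exact updates of a prototype relation D′. Its convergence is known when every entry of π is held above a fixed floor τ > 0. We remove the floor. The transport trajectory has finite length, with one bound for all floors τ ≥ 0 and all initializations. At τ = 0 a cluster can lose all its mass, and the prototype update then becomes singular. We prove that every prototype entry entering the limiting objective or gradient still converges, at a polynomial rate, and that the limit is a constrained critical point. The admissible step is four times larger than in the original theorem, and this factor is optimal. For squared-loss clustering of heat kernels, the zero-floor transport converges linearly from every positive start. Finally, we show that an arbitrarily small floor can change the limiting partition on an open set of starts.

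## 1 INTRODUCTION

Gromov–Wasserstein (GW) clustering summarizes a graph by transporting its nodes to a few prototypes. The BGW method of Anonymous (2027) also learns the relation between the prototypes. The main theorem of that paper gives finite length and convergence to a critical point at one fixed floor τ > 0. Its relative-error constant contains a term of order 1/τ, while its benchmark runs use τ = 0 or τ below $10^{-16}$. The infinite-horizon theory at zero floor is left open there.

Recent work proves convergence of entropic mirror descent to boundary critical points of differentiable subanalytic objectives (Chen & So, 2026; Chen et al., 2026). BGW has a further difficulty. When a cluster mass tends to zero, the objective no longer controls that cluster's prototype entries. Those entries still appear in the transport gradient, and they decide whether the limit is critical. Eliminating D′ gives an objective that need not be differentiable at such a limit. In a related problem, Salek & Hayashi (2026) obtain the full optimality conditions only when no component vanishes.

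We prove three groups of results.

1. We bound the trajectory length uniformly in the floor and the initialization, under a step condition whose constant is optimal.
2. We prove convergence to a critical point at zero floor, with a polynomial last-iterate rate. No assumption is made on cluster survival, strict complementarity, or isolation of critical points.
3. When the reduced objective is concave, we prove linear convergence at τ = 0 and finite termination at τ > 0. We also show that the limits t → ∞ and τ ↓ 0 do not commute.

## 2 BGW Learning with a Nonnegative Floor

### 2.1 Objective and prototype domains

We keep the standing assumptions of Anonymous (2027). The relation is $D\in[m,M]^{N\times N}$ with $m>0$, and μ is a positive probability vector. The generator φ is analytic near $[m,M]$, with $\varphi''>0$ on $[m,M]$. For $K\ge2$ and $0\le\tau<\min_i\mu_i/K$, put

$$\mathcal C_\tau=\Big\{\pi\in\mathbb R^{N\times K}:\ \sum_k\pi_{ik}=\mu_i,\ \pi_{ik}\ge\tau\Big\}.$$

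With $B_\varphi(a,b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)$ and a fixed $\lambda\in\mathbb R$, the objective is

$$F(\pi,D')=\sum_{i,j,k,l}B_\varphi(D'_{kl},D_{ij})\pi_{ik}\pi_{jl}-\lambda\|\pi\|^2 .$$

Unmarked norms are Euclidean or Frobenius. Roots and logarithms act entrywise.

In the *full model*, D′ ranges over $\mathcal D=[m,M]^{K\times K}$. In the *clustering model*, only the diagonal ranges over $[m,M]$. The other entries equal a constant $\delta_\varphi$ for which all costs $B_\varphi(\delta_\varphi,D_{ij})$ are finite. Our theorems cover both models.

Write $z=(\pi,D')$, and let $f(\pi)=\min_{D'\in\mathcal D}F(\pi,D')$ be the *reduced objective*. The gradient $g=\nabla_\pi F$ is

$$g_{ik}(z)=\sum_{j,l}\big[B_\varphi(D'_{kl},D_{ij})+B_\varphi(D'_{lk},D_{ji})\big]\pi_{jl}-2\lambda\pi_{ik}.\tag{1}$$

A point is *critical* if $-\nabla F$ belongs to the normal cone of $\mathcal C_\tau\times\mathcal D$ there.

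### 2.2 D′ update and cluster profiles

Cluster k has mass $s_k=\sum_i\pi_{ik}$ and *profile* $p_k=\pi_{\cdot k}/s_k$. Put $G_{ij}=\varphi'(D_{ij})$. When all masses are positive, $F(\pi,\cdot)$ has a unique minimizer $h(\pi)$, whose free entries are

$$h_{kl}(\pi)=(\varphi')^{-1}\big(p_k^\top Gp_l\big).\tag{2}$$

This map is Lipschitz in the profiles. In general it has no continuous extension in π to $s_k=0$.

### 2.3 Mirror steps and step condition

A *run* starts from an entrywise positive $\pi^0\in\mathcal C_\tau$ and any $D'^0\in\mathcal D$. Given $\varepsilon>0$ and $n\ge1$, set $\pi^{t,0}=\pi^t$ and

$$\begin{aligned}
\pi^{t,\nu+1}&=\arg\min_{\pi\in\mathcal C_\tau}\big\{\langle g(\pi^{t,\nu},D'^t),\pi\rangle+\varepsilon D_{\rm KL}(\pi\|\pi^{t,\nu})\big\},\qquad 0\le\nu<n,\\
\pi^{t+1}&=\pi^{t,n},\qquad D'^{t+1}=h(\pi^{t+1}).
\end{aligned}\tag{3}$$

All iterates are positive. At τ = 0 the inner step is the row-wise softmax update.

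Let $H(D')=\frac12\nabla_\pi^2F$ and $J(\pi',\pi)=\langle\pi'-\pi,\log\pi'-\log\pi\rangle$. A run has *margin* $\vartheta\in(0,1]$ if every inner increment $\Delta=\pi^{t,\nu+1}-\pi^{t,\nu}$ satisfies

$$\langle\Delta,H(D'^t)\Delta\rangle\le(1-\vartheta)\,\varepsilon\,J(\pi^{t,\nu+1},\pi^{t,\nu}).\tag{4}$$

This is the pathwise condition in Proposition 5 of Anonymous (2027). The curvature bound of that paper is

$$L_\tau(D')=2\sup_{\Delta\mathbf 1=0,\ \Delta\ne0}\frac{[\langle\Delta,H(D')\Delta\rangle]_+}{\sum_{ik}\Delta_{ik}^2/u_i},\qquad u_i=\mu_i-(K-1)\tau .$$

## 3 Convergence and Floor Dependence

### 3.1 Whole-sequence convergence at every floor

If $\pi^t\to\pi^*$, call cluster k *surviving* when $s_k^*>0$ and *extinct* otherwise.

**Theorem 1 (Floor-uniform convergence).** *There is a constant C, depending only on $(D,\mu,K,\varphi,\lambda,\mathcal D)$, such that every run with margin ϑ, at every floor $0\le\tau<\min_i\mu_i/K$, has the following properties.*

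*(a) The length satisfies*

$$\sum_{t\ge0}\Big[\sum_{\nu<n}\big\|\sqrt{\pi^{t,\nu+1}}-\sqrt{\pi^{t,\nu}}\big\|+\sum_{k,l}\sqrt{\min(s_k^t,s_l^t)}\,\big|D'^{t+1}_{kl}-D'^t_{kl}\big|\Big]\le\frac{C\sqrt{n(1+1/\varepsilon)}}{\vartheta}.$$

*In particular, $\pi^t$ converges to some $\pi^*$.*

*(b) For some β > 0, the following converge with error $O(t^{-\beta})$: the transport $\pi^t$, the whole gradient $g(z^t)$, and every entry $D'^t_{kl}$ for which at least one of k, l survives.*

*(c) Let $D'^*\in\mathcal D$ be any matrix having these limiting entries. Then $D'^*$ minimizes $F(\pi^*,\cdot)$, and $(\pi^*,D'^*)$ is critical. In particular, every cluster point of $(z^t)$ is critical.*

The exponent and the implied constant in (b) may depend on the run. Entries joining two extinct clusters affect neither F nor its gradient at $\pi^*$.

We always have $\|\pi'-\pi\|\le2\|\sqrt{\pi'}-\sqrt\pi\|$, and $s_k\ge N\tau$. For τ > 0, Theorem 1 therefore gives $\sum_t\|z^{t+1}-z^t\|<\infty$. Together with the next statement, it contains Theorem 1 of Anonymous (2027).

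**Proposition 1 (Sharp step constant).** *A run has a positive margin if*

$$\varepsilon>\sup_t\min\big\{\tfrac12L_\tau(D'^t),\ \tfrac14L_0(D'^t)\big\}.$$

*For every $\kappa\in(0,\frac14)$ and every n, there is a zero-floor run in the clustering model with $\varepsilon=\kappa L_0(D'^t)$ for all t whose inner iterates alternate between two noncritical points.*

The original theorem requires $\varepsilon>\sup_tL_\tau(D'^t)$. Corollary 3 of the same paper requires $\varepsilon>\frac12\max_{\mathcal D}L_\tau$. Since $L_\tau\to L_0$ as τ ↓ 0, the constant ¼ improves these by factors of four and two in that limit.

Define the scaled residual and the first-order gap by

$$\sigma_\tau(z)^2=\min_{\alpha\in\mathbb R^N}\sum_{ik}(\pi_{ik}-\tau)(g_{ik}-\alpha_i)^2,\qquad \operatorname{Gap}_\tau(z)=\sum_{ik}(\pi_{ik}-\tau)\big(g_{ik}-\min_lg_{il}\big).$$

The gap equals $\max_{\pi'\in\mathcal C_\tau}\langle g,\pi-\pi'\rangle$. Unlike $\sigma_\tau$, it also detects descent directions that leave the current face.

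**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\min_{t<T}\sigma_\tau(z^t)\le\frac{C(1+\varepsilon)}{\vartheta T},\qquad \operatorname{Gap}_\tau(z^t)=O(t^{-\beta}),$$

*where C is independent of the floor and the start.*

### 3.2 Linear convergence and finite termination

Write $g^*=\lim_t g(z^t)$.

**Theorem 2.** *Consider a run with positive margin. Suppose that f is concave on $\mathcal C_0$, or that every row of $g^*$ has a unique smallest entry.*

*(a) If τ = 0, then $\|\pi^t-\pi^*\|=O(\kappa^t)$ for some κ < 1, and $\sum_t\|z^{t+1}-z^t\|<\infty$. Thus all entries of D′ converge, including those joining extinct clusters.*

*(b) If τ > 0, then $z^t$ is eventually constant.*

**Corollary 2 (Clustering specializations).** *In the clustering model with $\delta_\varphi=0$ and λ ≥ 0, the function f is concave in each of these cases:*

1. *$\varphi(x)=x^2/2$ and D is positive semidefinite, as the heat kernel of a symmetric Laplacian is;*
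2. *$\varphi(x)=x\log x-x$ and $\log D$ is positive semidefinite on zero-sum vectors, as for a Gaussian kernel.*

*Theorem 2 then applies to every run with positive margin.*

### 3.3 The vanishing-floor limit at infinite horizon

On a fixed horizon, truncated and softmax runs differ by $O(\tau)$ (Anonymous, 2027, Proposition 1). Their limits can nevertheless be far apart.

**Proposition 2 (The limits do not commute).** *Take the full model with $N=K=2$ and*

$$\mu=(\tfrac34,\tfrac14),\qquad D=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad\varphi(x)=\tfrac12x^2,\qquad\lambda=\tfrac14 .$$

*Fix n and $\varepsilon>\frac14\max_{\mathcal D}L_0$. There is a nonempty open set of transports $\pi^0$ such that, from $(\pi^0,h(\pi^0))$, the zero-floor limit puts both nodes in one cluster, while the limit at every sufficiently small τ > 0 assigns them to different clusters.*

Assignments are the row-wise maximizers of π. The zero-floor limit therefore cannot be found by letting τ ↓ 0 in the positive-floor theorem.

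## 4 Related Work and Discussion

**Mirror descent at the boundary.** Chen & So (2026) prove iterate convergence for the entropy kernel, linear constraints, and continuously differentiable, relatively smooth, subanalytic objectives. Their linear rate assumes a scaled Kurdyka–Łojasiewicz exponent of ½. Chen et al. (2026) extend the framework to other kernels and to convex nonsmooth terms. Their abstract theorem takes stationarity of the limit as a hypothesis, which they verify for Bregman proximal methods.

The closest result is Theorem 2.4 of Salek & Hayashi (2026), on wiretap optimization. It gives finite length in square-root coordinates even when components vanish, and optimality inequalities on the surviving components.

Square-root coordinates, and the argument that a negative limiting reduced cost forces exponential growth, appear in these works. Our additions are uniformity in the floor and the start, and the analysis of extinct clusters. The profile of an extinct cluster follows perturbed mirror descent on a concave function. Its prototype entries take only finitely many values on the fixed points of that dynamics. This forces convergence even when the perturbations are not summable.

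**Length bounds.** Lemma 2 adapts the minimal-slope curve of Kurdyka (1998). Such curves give uniform bounds for gradient flows (D'Acunto & Kurdyka, 2006), and Josz (2023) proves uniform length bounds for Euclidean gradient descent. Lemma 3 is the standard estimate behind the rates of Attouch & Bolte (2009). Lemma 4 quantifies, in our setting, the use of a small set of critical values in stochastic approximation (Benaïm, 1999).

**Concavity.** Van Assel et al. (2025) use concavity of a related barycenter objective to show that hard assignments are optimal. Theorem 2 uses it to obtain a rate from every start.

## 5 Conclusion

BGW clustering needs no floor for its transport to have finite length or for its limit to be critical. The length bound is uniform in the floor, although the limiting partition can be discontinuous at zero floor.

Two limitations remain. The constant C and the exponent β are not explicit. Also, at τ = 0 we prove unweighted finite length of all of D′, and convergence of entries joining two extinct clusters, only under the hypotheses of Theorem 2.

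## APPENDIX

Appendix A proves four lemmas. Appendix B deduces Theorem 1 and Corollary 1. Appendix C proves Theorem 2 and Corollary 2, and Appendix D proves the two propositions.

## A SHARED LEMMAS

### A.1 Facts from tame geometry

"Definable" means globally subanalytic. The functions F, g, f and $(\tau,z)\mapsto\sigma_\tau(z)$ are definable on their domains, because φ is analytic near a compact interval. We use the following standard facts (van den Dries & Miller, 1996; Bierstone & Milman, 1988).

- **(T1) Choice.** A definable family of nonempty sets has a definable selection.
- **(T2) Uniform monotonicity.** Given finitely many definable families of functions on intervals $I_\tau$, there is $N_0$ such that, for every τ, at most $N_0$ points cut $I_\tau$ into open intervals on which all the functions are $C^1$ and monotone.
- **(T3) Power growth.** A positive definable function on $(0,a)$ is asymptotic to $cx^\theta$ as $x\downarrow0$, for some $c>0$ and rational θ.
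- **(T4) Łojasiewicz inequality.** If $A,B\ge0$ are continuous and definable on a compact set, and B = 0 implies A = 0, then $A^q\le CB$ for some $q\ge1$ and C.
- **(T5) Gradient inequality.** If W is analytic on a sphere and $y\in\mathbb R$, there are $\theta\in(\frac12,1)$ and C such that $|W-y|^\theta\le C\|\operatorname{grad}W\|$ wherever $|W-y|$ is sufficiently small.

### A.2 One-step estimates independent of the floor

**Lemma 1.** *Let $\pi\in\mathcal C_\tau$ be positive, and let g be any matrix whose entries within each row differ by at most Γ. Let $\pi^+$ minimize $\langle g,\cdot\rangle+\varepsilon D_{\rm KL}(\cdot\|\pi)$ on $\mathcal C_\tau$. There is $\alpha\in\mathbb R^N$ such that $r_{ik}=g_{ik}-\alpha_i$ satisfies*

$$\pi^+_{ik}=\max\{\tau,\ \pi_{ik}\exp(-r_{ik}/\varepsilon)\}.\tag{5}$$

*Moreover, with $Q=\langle g,\pi-\pi^+\rangle$,*

$$4\varepsilon\|\sqrt{\pi^+}-\sqrt\pi\|^2\le\varepsilon J(\pi^+,\pi)\le Q,\qquad\sum_{ik}(\pi_{ik}-\tau)r_{ik}^2\le(\varepsilon+\Gamma)Q.\tag{6}$$

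*Proof.* The i-th row sum of the right side of (5) is continuous in $\alpha_i$. It is at most $\mu_i$ at $\alpha_i=\min_kg_{ik}$ and at least $\mu_i$ at $\alpha_i=\max_kg_{ik}$. Choose an intermediate value giving equality. Then $|r_{ik}|\le\Gamma$, and (5) satisfies the optimality conditions of the strictly convex subproblem.

Row sums are preserved, so $Q=\sum r_{ik}(\pi_{ik}-\pi^+_{ik})$. Drop the indices. By (5), $r(\pi-\pi^+)\ge0$ and $|\log(\pi^+/\pi)|\le|r|/\varepsilon$. Hence $\varepsilon J\le Q$. Cauchy–Schwarz applied to $\int_b^a x^{-1/2}dx$ gives $4(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$, which completes the first chain.

If $r\le0$, then $\pi^+-\pi\ge\pi|r|/\varepsilon$. If $r>0$, then

$$\pi-\pi^+=\min\{\pi-\tau,\ \pi(1-\exp(-r/\varepsilon))\}\ge(\pi-\tau)\frac r{\varepsilon+r}.$$

In both cases $r(\pi-\pi^+)\ge(\pi-\tau)r^2/(\varepsilon+\Gamma)$. Summing proves the last inequality. □

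### A.3 A uniform bound on the inverse slope

For v in the compact interval $I_\tau=f(\mathcal C_\tau)$, define

$$\chi_\tau(v)=\min\{\sigma_\tau(z):\ z\in\mathcal C_\tau\times\mathcal D,\ F(z)=f(\pi)=v\}.$$

The minimum is attained. Indeed, the constraint set is nonempty and compact, and $\sigma_\tau$ is continuous because the weights in row i have total $\mu_i-K\tau>0$.

**Lemma 2.** *There is $N_0$, independent of τ, with the following property. Each $I_\tau$ contains a set $P_\tau$ of at most $N_0$ points, including its endpoints, such that $\chi_\tau$ is positive and monotone on every component of $I_\tau\setminus P_\tau$, and*

$$\int_{I_\tau\setminus P_\tau}\frac{dv}{\chi_\tau(v)}\le2NKN_0 .$$

*Proof.* By (T1), choose a minimizer $z(v)=(\pi(v),D'(v))$ definably in $(\tau,v)$. Put $x(v)=\sqrt{\pi(v)-\tau}$. Apply (T2) to $\chi_\tau$ and the coordinates of x and D′. This gives $P_\tau$.

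On one component, differentiate the identity $F(z(v))=v$. The function $v'\mapsto F(\pi(v),D'(v'))$ is minimal at $v'=v$, so the D′ term vanishes. The rows of $\dot\pi$ sum to zero. With α attaining the minimum in $\sigma_\tau(z(v))$, we get

$$1=\langle g,\dot\pi\rangle=2\sum_{ik}(g_{ik}-\alpha_i)x_{ik}\dot x_{ik}\le2\chi_\tau(v)\|\dot x\| .$$

Each of the NK coordinates of x is monotone with values in $[0,1]$. The integral of $1/\chi_\tau$ over the component is therefore at most $2NK$. □

### A.4 A scalar rate lemma

**Lemma 3.** *Let $E_t\downarrow0$ and $\delta_t\ge0$. Suppose that $E_t-E_{t+1}\ge a\delta_t^2$ and $E_t^\theta\le b\delta_t$ for large t, where $a,b>0$ and $\theta\in(\frac12,1)$. Then $\sum_{t'\ge t}\delta_{t'}=O(t^{-(1-\theta)/(2\theta-1)})$.*

*Proof.* If some $E_t$ vanishes, then $\delta_t$ is eventually zero. Otherwise, concavity of $x^{1-\theta}$ and convexity of $x^{1-2\theta}$ give

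$$E_t^{1-\theta}-E_{t+1}^{1-\theta}\ge(1-\theta)\frac ab\,\delta_t,\qquad E_{t+1}^{1-2\theta}-E_t^{1-2\theta}\ge(2\theta-1)\frac a{b^2}.$$

The first inequality bounds the tail sum by a multiple of $E_t^{1-\theta}$. The second gives $E_t=O(t^{-1/(2\theta-1)})$. □

### A.5 Dynamics of an extinct profile

Let Λ be a finite set, possibly empty. Fix $b\in\mathbb R^N$, weights $\omega_e>0$, and numbers $a_{ie}\in\varphi'([m,M])$ for $e\in\Lambda$. For $w\in[m,M]^\Lambda$ and a probability vector $p\in\mathbb R^N$, set

$$\ell_i(w)=b_i+\sum_{e}\omega_e\big(\varphi(w_e)-a_{ie}w_e\big),\qquad w_e(p)=(\varphi')^{-1}\Big(\sum_ip_ia_{ie}\Big),\qquad R(p)=\ell(w(p)).$$

**Lemma 4.** *Let η > 0, and let positive probability vectors $p^t$ satisfy*

$$p_i^{t+1}\propto p_i^t\exp\big(-\eta\,[R_i(p^t)+\xi_i^t]\big).$$

*(a) If $\|\xi^t\|=O(t^{-\beta_0})$ for some $\beta_0>0$, then $w(p^t)$ converges with error $O(t^{-\beta})$ for some β > 0.*

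*(b) If $\|\xi^t\|=O(\kappa^t)$ for some $\kappa\in(0,1)$, then $\sum_t\|p^{t+1}-p^t\|<\infty$.*

*Proof.* Put $V(p)=\langle p,R(p)\rangle$ and $S(p)=\sum_ip_i(R_i(p)-V(p))^2$. Write $V_t=V(p^t)$ and $\Delta_t=p^{t+1}-p^t$. Positive constants c, C may change between lines.

**Step 1 (finitely many stationary values).** The vector $w(p)$ is the unique minimizer of $\langle p,\ell(\cdot)\rangle$. Hence

$$V(p')\le\langle p',R(p)\rangle,\quad\text{with equality only if }w(p')=w(p).\tag{7}$$

If $S(p)=0$, then $R_i(p)=V(p)$ on the support of p. Let p and p′ be zeros of S with the same support. Then (7) gives $V(p')\le\langle p',R(p)\rangle=V(p)$, and by symmetry equality holds. Thus $w(p')=w(p)$.

There are finitely many supports, so w and V take finite sets of values $\mathcal W$ and $\mathcal V$ on $\{S=0\}$. By (T4), for some $q\ge1$,

$$\big[\operatorname{dist}(w(p),\mathcal W)+\operatorname{dist}(V(p),\mathcal V)\big]^q\le CS(p).\tag{8}$$

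**Step 2 (perturbed descent).** Apply Lemma 1 to a single row, with floor zero, inverse step $1/\eta$, and the bounded gradient $R(p^t)+\xi^t$. The quantity $Q_t=-\langle R(p^t)+\xi^t,\Delta_t\rangle$ satisfies $\|\Delta_t\|^2\le CQ_t$. Since $S(p)=\min_\alpha\sum_ip_i(R_i(p)-\alpha)^2$, it also satisfies $S(p^t)\le CQ_t+2\|\xi^t\|^2$. By (7) and Young's inequality,

$$V_{t+1}-V_t\le-Q_t+\|\xi^t\|\|\Delta_t\|\le-\tfrac12Q_t+C\|\xi^t\|^2.$$

Therefore

$$V_{t+1}\le V_t-c\big(S(p^t)+\|\Delta_t\|^2\big)+C\|\xi^t\|^2.\tag{9}$$

**Step 3 (moving barriers).** Under (a), choose γ > 0 with $\gamma q<\min(1,2\beta_0)$. By (9), $V_{t+1}\le V_t+o(t^{-\gamma})$. By (8) and (9), for large t,

$$\operatorname{dist}(V_t,\mathcal V)\ge\tfrac12t^{-\gamma}\quad\Longrightarrow\quad V_{t+1}\le V_t-ct^{-\gamma q}.\tag{10}$$

Consider the finitely many sequences $Y_t=y\pm t^{-\gamma}$ with $y\in\mathcal V$. Their increments are $O(t^{-1-\gamma})$. We claim that, for large t, $V_t\le Y_t$ implies $V_{t+1}\le Y_{t+1}$.

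If $V_t\le Y_t-\frac12t^{-\gamma}$, this follows from the bound on upward increments. Otherwise $\frac12t^{-\gamma}\le|V_t-y|\le\frac32t^{-\gamma}$. For large t, the point y is then the nearest element of $\mathcal V$, so (10) applies. Its decrease exceeds $|Y_{t+1}-Y_t|$, which proves the claim.

Each inequality $V_t\le Y_t$ is thus eventually always true or eventually always false. So either $\operatorname{dist}(V_t,\mathcal V)\ge t^{-\gamma}$ for all large t, or there is one $y\in\mathcal V$ with $|V_t-y|\le t^{-\gamma}$ for all large t. In the first case, (10) and $\gamma q<1$ give $V_t\to-\infty$, which is impossible. The second case holds.

**Step 4 (proof of (a)).** Now (9) gives $S(p^t)+\|\Delta_t\|^2=O(t^{-\gamma})$. By (8), $\operatorname{dist}(w(p^t),\mathcal W)=O(t^{-\gamma/q})$. The increments of $w(p^t)$ tend to zero and $\mathcal W$ is finite, so the nearest element of $\mathcal W$ is eventually constant. This proves (a).

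**Step 5 (proof of (b)).** Step 3 still gives $V_t\to y$. The function $x\mapsto V(x_1^2,\dots,x_N^2)$ is analytic on the unit sphere. By stationarity of $w(p)$, its spherical gradient has entries $2x_i(R_i-V)$ and norm $2\sqrt S$. So (T5) gives $|V_t-y|^\theta\le C\sqrt{S(p^t)}$ for large t. Set

$$E_t=V_t-y+C_1\kappa^{2t},\qquad\delta_t^2=S(p^t)+\|\Delta_t\|^2+\kappa^{2t}.$$

For large $C_1$, (9) gives $E_t-E_{t+1}\ge c\delta_t^2$, so $E_t\downarrow0$. Since $2\theta>1$, we also have $E_t^\theta\le C\delta_t$ for large t. Lemma 3 gives $\sum_t\delta_t<\infty$. □

## B ALTERNATING UPDATES AT EVERY FLOOR

*Proof of Theorem 1.* Let Γ bound the row oscillations of g on $\mathcal C_0\times\mathcal D$, and let Ω be the oscillation of F there. Denote the quantities of Lemma 1 at step $(t,\nu)$ by $Q_{t,\nu}$, $\alpha^{t,\nu}$ and $r^{t,\nu}$. Put

$$v_t=F(z^t),\qquad\delta_t^2=\sum_{\nu<n}Q_{t,\nu},\qquad b_\varepsilon=\sqrt{\varepsilon+\Gamma}.$$

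**Step 1 (descent and slope).** Since F is quadratic in π, an inner step decreases it by $Q-\langle\Delta,H\Delta\rangle$. By (4) and (6), this is at least $\vartheta Q$. The D′ update does not increase F. Using (6) again,

$$v_t-v_{t+1}\ge\vartheta\delta_t^2,\qquad\sigma_\tau(z^t)\le b_\varepsilon\delta_t,\qquad\sum_{\nu<n}\big\|\sqrt{\pi^{t,\nu+1}}-\sqrt{\pi^{t,\nu}}\big\|\le\tfrac12\sqrt{n/\varepsilon}\;\delta_t.\tag{11}$$

In particular $\delta_t\le\bar\delta:=\sqrt{\Omega/\vartheta}$. For $t\ge1$ we have $v_t=f(\pi^t)$, and hence $\chi_\tau(v_t)\le b_\varepsilon\delta_t$.

**Step 2 (uniform length).** Call t exceptional if $t=0$, or if $\delta_t>0$ and $[v_{t+1},v_t]$ meets $P_\tau$. The intervals with $\delta_t>0$ are nondegenerate and have disjoint interiors. So there are at most $2N_0+1$ exceptional indices.

For any other t with $\delta_t>0$, put $A_t=\int_{v_{t+1}}^{v_t}dv/\chi_\tau(v)$. As $\chi_\tau$ is monotone on this interval,

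$$\vartheta\delta_t^2\le v_t-v_{t+1}\le\max\{\chi_\tau(v_t),\chi_\tau(v_{t+1})\}A_t\le b_\varepsilon(\delta_t+\delta_{t+1})A_t .$$

The inequality $\sqrt{xy}\le x/4+y$ gives $\delta_t\le\frac14(\delta_t+\delta_{t+1})+b_\varepsilon A_t/\vartheta$. Sum over $t\le T$, bound exceptional terms by $\bar\delta$, and apply Lemma 2:

$$\frac12\sum_{t\le T}\delta_t\le\Big(2N_0+\frac54\Big)\bar\delta+\frac{2NKN_0b_\varepsilon}{\vartheta}.$$

Consequently, with C depending only on the problem data,

$$\sum_{t\ge0}\delta_t\le C\sqrt{1+\varepsilon}\,/\vartheta.\tag{12}$$

With (11), this bounds the transport terms in (a).

For nonzero vectors, $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$. Applied to the columns of $\sqrt{\pi^t}$ and $\sqrt{\pi^{t+1}}$, this gives

$$\|p_k^{t+1}-p_k^t\|\le4\big\|\sqrt{\pi^{t+1}}-\sqrt{\pi^t}\big\|\big/\sqrt{s_k^t}.$$

Since (2) is Lipschitz in the profiles, the prototype terms with $t\ge1$ obey the bound in (a). The prototype term at $t=0$ is at most $K^2(M-m)$. This proves (a).

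**Step 3 (rate of the transport).** Let $v_*=\lim v_t=f(\pi^*)$ and $\rho_t=\max_{0\le\nu\le n}\|\pi^{t,\nu}-\pi^*\|$. By (11), $\rho_t=O(\sum_{t'\ge t}\delta_{t'})$. If $v_t=v_*$ for some t, then $\rho_t$ is eventually zero.

Otherwise, Lemma 2 and (T3) give $\chi_\tau(v)\sim c(v-v_*)^{\theta_0}$ as $v\downarrow v_*$. Integrability of $1/\chi_\tau$ forces $\theta_0<1$. For θ with $\max(\theta_0,\frac12)<\theta<1$, we get $(v_t-v_*)^\theta=O(\delta_t)$. Lemma 3 yields

$$\rho_t=O(t^{-\beta_0})\quad\text{for some }\beta_0>0 .$$

**Step 4 (surviving clusters and multipliers).** Let $\mathcal S$ be the set of surviving clusters. For $l\in\mathcal S$ we have $p_l^t=p_l^*+O(\rho_t)$. By (2), $D'^t_{kl}$ converges with error $O(\rho_t)$ when $k,l\in\mathcal S$.

In (1), the terms with $l\notin\mathcal S$ are $O(\rho_t)$. Thus, for $k\in\mathcal S$, the value $g_{ik}(\pi^{t,\nu},D'^t)$ converges with error $O(\rho_t)$, to a limit independent of ν.

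Each row i has an entry $\pi^*_{ik}>\tau$, because $\mu_i>K\tau$. This k survives. For large t, (5) gives

$$r_{ik}^{t,\nu}=-\varepsilon\log\big(\pi^{t,\nu+1}_{ik}/\pi^{t,\nu}_{ik}\big)=O(\rho_t).$$

Hence $\alpha^{t,\nu}=\alpha^*+O(\rho_t)$ for some $\alpha^*\in\mathbb R^N$.

**Step 5 (extinct clusters).** Fix $k\notin\mathcal S$. Then τ = 0. In the full model, take $\Lambda=\{(k,l),(l,k):l\in\mathcal S\}$ and

$$\omega_{(k,l)}=\omega_{(l,k)}=s_l^*,\qquad a_{i,(k,l)}=(Gp_l^*)_i,\qquad a_{i,(l,k)}=(G^\top p_l^*)_i .$$

In the clustering model take $\Lambda=\emptyset$, since these entries of D′ are fixed.

The cost $B_\varphi(w,D_{ij})$ equals $\varphi(w)-wG_{ij}$ plus a term independent of w. By (1), there is therefore a fixed vector b such that, in the notation of Appendix A.5,

$$g_{ik}(\pi^*,D')-\alpha_i^*=\ell_i\big((D'_e)_{e\in\Lambda}\big)\qquad\text{for all }D'\in\mathcal D .$$

By (2) and Step 4, $D'^t_e=w_e(p_k^t)+O(\rho_t)$ for $e\in\Lambda$. Hence $r_{ik}^{t,\nu}=R_i(p_k^t)+O(\rho_t)$ for every $\nu<n$. Multiplying the n updates (5) and normalizing column k gives

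$$(p_k^{t+1})_i\propto(p_k^t)_i\exp\Big(-\frac n\varepsilon\big[R_i(p_k^t)+\xi_i^t\big]\Big),\qquad\|\xi^t\|=O(\rho_t).\tag{13}$$

By Lemma 4(a), the entries $D'^t_e$ with $e\in\Lambda$ converge at a polynomial rate. In (1), entries joining two extinct clusters contribute $O(\rho_t)$. So the whole gradient $g(\pi^{t,\nu},D'^t)$ converges at a polynomial rate to some $g^*$. This proves (b).

**Step 6 (criticality).** Put $r^*_{ik}=g^*_{ik}-\alpha^*_i$, so that $r^{t,\nu}\to r^*$. If $r^*_{ik}<0$, then (5) eventually multiplies the positive entry $\pi_{ik}$ at every step by at least a fixed factor larger than one. This is impossible. If $r^*_{ik}>0$, then (5) forces $\pi^*_{ik}=\tau$. Thus

$$r^*_{ik}\ge0,\qquad r^*_{ik}(\pi^*_{ik}-\tau)=0.\tag{14}$$

This says that $-g^*$ is normal to $\mathcal C_\tau$ at $\pi^*$.

By continuity, any cluster point $\bar D'$ of $(D'^t)$ minimizes $F(\pi^*,\cdot)$ and satisfies $g(\pi^*,\bar D')=g^*$. A matrix $D'^*$ as in (c) differs from $\bar D'$ only in entries joining two extinct clusters. Neither $F(\pi^*,\cdot)$ nor $g(\pi^*,\cdot)$ depends on those entries. So $D'^*$ has the same two properties, and (c) follows. □

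*Proof of Corollary 1.* By (11) and (12), $\sum_t\sigma_\tau(z^t)\le C(1+\varepsilon)/\vartheta$, which gives the first bound. The gap is a Lipschitz function of $(\pi,g)$ on bounded sets, and it vanishes at $(\pi^*,g^*)$ by (14). Theorem 1(b) gives the second bound. □

## C CONCAVE OBJECTIVES AND HARD LIMITS

Suppose that f is concave and $F(\bar z)=f(\bar\pi)$. For $0<a\le1$ and $\pi_a=\bar\pi+a(\pi-\bar\pi)$,

$$f(\pi)-f(\bar\pi)\le\frac{f(\pi_a)-f(\bar\pi)}a\le\frac{F(\pi_a,\bar D')-F(\bar z)}a .$$

Letting $a\downarrow0$ gives

$$f(\pi)-f(\bar\pi)\le\langle g(\bar z),\pi-\bar\pi\rangle.\tag{15}$$

*Proof of Theorem 2.* **Step 1 (entries with positive reduced cost).** Let $\mathcal A=\{(i,k):r^*_{ik}>0\}$ and $X_t=\sum_{\mathcal A}(\pi^t_{ik}-\tau)$. By (5), $X_t$ decays geometrically if τ = 0, and it is eventually zero if τ > 0.

**Step 2 (objective error).** If f is concave, then (14) and (15) give, for $t\ge1$,

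$$v_t-v_*\le\langle r^*,\pi^t-\pi^*\rangle\le CX_t.$$

Under the other hypothesis, each row has exactly one entry outside $\mathcal A$. Then $\|\pi^t-\pi^*\|\le2X_t$. The function f is Lipschitz, being a minimum of uniformly Lipschitz functions, so again $v_t-v_*\le CX_t$. In both cases, (11) gives $\vartheta\delta_t^2\le CX_t$.

**Step 3 (conclusion).** If τ > 0, then $\delta_t$ is eventually zero, which proves (b). If τ = 0, then $\delta_t$ and $\rho_t$ decay geometrically. Surviving profiles have finite length by Step 2 of Appendix B. Extinct profiles have finite length by (13) and Lemma 4(b). Formula (2) then gives finite length of D′. □

*Proof of Corollary 2.* In both cases $B_\varphi(d,D_{ij})-B_\varphi(0,D_{ij})=\varphi(d)-dG_{ij}$. Minimizing over each diagonal entry gives

$$f(\pi)=\text{const}-\sum_k\big[s_k\,\psi(p_k^\top Gp_k)\big]^2-\lambda\|\pi\|^2,$$

with $\psi(u)=u/\sqrt2$ in the first case and $\psi(u)=\exp(u/2)$ in the second.

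Under the hypotheses, $p\mapsto\psi(p^\top Gp)$ is nonnegative and convex on the simplex. Each bracket is its perspective, extended by zero at $s_k=0$. The bracket is therefore nonnegative and convex in $\pi_{\cdot k}$, and so is its square. □

## D THE STEP CONSTANT AND THE ORDER OF LIMITS

*Proof of Proposition 1.* **Step 1 (sufficiency).** Entries in row i are at most $u_i$, so $J\ge\sum\Delta_{ik}^2/u_i$. This gives $\langle\Delta,H\Delta\rangle\le\frac12L_\tau J$.

Pinsker's inequality, applied in both directions to each row, gives $J\ge\sum_i\|\Delta_{i\cdot}\|_1^2/\mu_i$. A zero-sum vector satisfies $\|x\|_1^2\ge2\|x\|^2$. Hence $J\ge2\sum\Delta_{ik}^2/\mu_i$, and $\langle\Delta,H\Delta\rangle\le\frac14L_0J$. The strict inequality on ε now gives (4) for some ϑ > 0.

**Step 2 (sharpness).** Take $N=K=2$, $\mu=(\frac12,\frac12)$, $\varphi(x)=x^2/2$, $\delta_\varphi=\lambda=0$, and

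$$D=\begin{pmatrix}1&3\\3&1\end{pmatrix},\qquad\pi(y)=\frac14\begin{pmatrix}1+y&1-y\\1-y&1+y\end{pmatrix}.$$

For $0<y<1$, we have $h(\pi(\pm y))=dI$ with $d=2-y^2$. If Δ has columns x and −x, then

$$\langle\Delta,H\Delta\rangle=(d^2-4d)(x_1+x_2)^2+2d(x_1-x_2)^2,\qquad\sum_{ik}\frac{\Delta_{ik}^2}{\mu_i}=2(x_1+x_2)^2+2(x_1-x_2)^2 .$$

Thus $L_0(dI)=2d$.

At $(\pi(y),dI)$, formula (1) gives $g_{11}-g_{12}=g_{22}-g_{21}=2dy\neq0$. This interior plan is therefore not critical. A mirror step sends it to $\pi(y')$, where

$$\operatorname{artanh}y'=\operatorname{artanh}y-dy/\varepsilon.$$

Choose $\varepsilon=dy/(2\operatorname{artanh}y)$. Then the inner iterates alternate between $\pi(y)$ and $\pi(-y)$, and D′ stays equal to $dI$. The ratio $\varepsilon/L_0=y/(4\operatorname{artanh}y)$ takes every value in $(0,\frac14)$. □

*Proof of Proposition 2.* By Proposition 1, all runs considered have positive margin.

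**Step 1 (reduced costs near one cluster).** Let $\pi^\circ$ have columns μ and 0. For π with $s_2>0$, put $y=\pi_{22}/s_2$. We have $D\mu=(\frac52,\frac32)$. As $\pi\to\pi^\circ$, uniformly in y,

$$h_{11}(\pi)=\tfrac94+o(1),\qquad h_{12}(\pi)=h_{21}(\pi)=\tfrac52-y+o(1).$$

Let $\varrho_i=g_{i2}-g_{i1}$, evaluated at $(\pi',h(\pi))$. As $\pi,\pi'\to\pi^\circ$, formula (1) gives

$$\varrho_i=\big(\tfrac52-y-(D\mu)_i\big)^2-\big(\tfrac94-(D\mu)_i\big)^2+2\lambda\mu_i+o(1),$$

that is,

$$\varrho_1=y^2+\tfrac5{16}+o(1),\qquad\varrho_2=(1-y)^2-\tfrac7{16}+o(1).\tag{16}$$

**Step 2 (zero floor).** Each inner step multiplies the odds $x_i=\pi_{i2}/\pi_{i1}$ by $\exp(-\varrho_i/\varepsilon)$. Consider the open set

$$U_\zeta=\{0<x_1<\zeta,\ 0<x_2<\zeta x_1\}.$$

On it, $y=O(\zeta)$. For small ζ and $\pi,\pi'\in U_\zeta$, the pair $(\varrho_1,\varrho_2)$ is close to $(\frac5{16},\frac9{16})$. Both $x_1$ and $x_2/x_1$ then contract by a fixed factor at each inner step. So $U_\zeta$ is invariant, and runs from it converge to $\pi^\circ$.

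**Step 3 (positive-floor limits avoid $\pi^\circ$).** Let τ > 0, and let $(\pi,h(\pi))$ be critical with π near $\pi^\circ$. By (16), $\varrho_1>0$, so $\pi_{12}=\tau\le\pi_{22}$. Hence $y\ge\frac12$ and $\varrho_2\le-\frac3{16}+o(1)<0$. Criticality now forces $\pi_{21}=\tau\le\pi_{22}$, which is false near $\pi^\circ$.

Positive-floor limits therefore avoid fixed neighborhoods of $\pi^\circ$ and of its column swap.

**Step 4 (identifying the limits).** Write $D=2\cdot\mathbf 1\mathbf 1^\top+(1,-1)(1,-1)^\top$. Substituting (2) gives

$$f(\pi)=\text{const}-\frac12\Big[\sum_k\frac{(\pi_{1k}-\pi_{2k})^2}{s_k}\Big]^2-\lambda\|\pi\|^2 .$$

The bracket is nonnegative and convex, so f is concave on the rectangle $\mathcal C_0$.

Two edges leave $\pi^\circ$, and the other two are their column swaps. By (16), f has initial slope $\frac5{16}$ along the edge that moves node 1. Its maximum on that edge is $f(\pi^\circ)+c_0$ for some $c_0>0$. Along the edge that moves node 2, the initial slope is $-\frac7{16}$, so f is strictly decreasing there. Shrink ζ so that $f<f(\pi^\circ)+c_0$ on $U_\zeta$.

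Fix $\pi^0\in U_\zeta$. Let $\bar z$ be a cluster point, as τ ↓ 0, of the positive-floor limits. By continuity and descent,

$$\operatorname{Gap}_0(\bar z)=0,\qquad F(\bar z)=f(\bar\pi)\le f(\pi^0)<f(\pi^\circ)+c_0.$$

By (15), $\bar\pi$ maximizes f on the face containing it in its relative interior. The value bound excludes the interior of the rectangle and of the node-1 edges. Strict monotonicity excludes the interiors of the node-2 edges. Step 3 excludes $\pi^\circ$ and its swap.

Thus $\bar\pi$ is one of the two vertices that separate the nodes. This holds for every cluster point, so the limiting assignments separate the nodes for all sufficiently small τ > 0. □
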